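# Logarithmic Mixing Time and Cutoff for Elliptical Slice Sampling

Claude

*Autonomous unpublished manuscript*

## Abstract

Elliptical slice sampling is a tuning-free Markov chain method for posteriors with a Gaussian prior on $\mathbb R^d$. Natarovskii, Rudolf and Sprungk (2021) proved that it is geometrically ergodic, with constants whose dependence on $d$ is not controlled. Under a weaker assumption we prove a total variation bound, valid for every initial state, with a dimension-independent rate and an explicit prefactor. A matching lower bound shows that the mixing time from the prior mean has exact order $\log d$. For locally Lipschitz log-likelihoods we determine the leading constant and prove cutoff with a Gaussian profile. The results cover logistic regression and the volcano density without modifying the algorithm. For the volcano, the chain started at the origin has cutoff at $\frac14\log_2 d$.

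## 1. Introduction

Many Bayesian models place a Gaussian prior on a high-dimensional parameter, such as a discretized function. Let $\mu_0=\mathcal N(0,C)$ be a non-degenerate prior on $\mathbb R^d$ and let $\varrho\colon\mathbb R^d\to(0,\infty)$ be a measurable likelihood. The posterior is
$$
\mu(\mathrm dx)=\frac{\varrho(x)}{Z}\,\mu_0(\mathrm dx),\qquad Z=\int\varrho\,\mathrm d\mu_0<\infty .
$$
To sample from $\mu$ with a Markov chain, one needs to know how many transitions it takes to forget the initial state, and how this number grows with $d$.

The elliptical slice sampler of Murray, Adams and MacKay (2010) applies the shrinkage procedure of Neal (2003) on a random ellipse. Natarovskii, Rudolf and Sprungk (2021) bounded its total variation error by $K(1+\|x\|)\gamma^n$. They assume that $\log\varrho$ is locally bounded and that the level set through a distant point $x$ contains a centered ball of radius proportional to $\|x\|$. Their small set argument gives no useful control of $K$ and $\gamma$ in high dimensions. Their assumption also excludes two of their own examples, which they treat by moving part of the prior into the likelihood.

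Hasenpflug, Telezhnikov and Rudolf (2025) established reversibility and positivity on Hilbert spaces. Marco and Tokdar (2026) obtained an $O(\log d)$ mixing time for constant $\varrho$, where every first proposal is accepted. We know of no logarithmic bound for a general class of non-constant likelihoods; see also the review in Rudolf and Schär (2026). For the related preconditioned Crank–Nicolson (pCN) algorithm, dimension-independent spectral gaps were proved by Hairer, Stuart and Vollmer (2014) and by Kim and Rao (2026). A spectral gap alone does not answer our question, because an initial density of size $e^{d}$ leads to a bound of order $d$ on the burn-in.

We prove matching logarithmic upper and lower bounds under a weaker tail condition, with no continuity or convexity requirement. With a local Lipschitz condition we find the asymptotic shape of the whole convergence curve. It is governed by the product of the cosines of the accepted angles. Cutoff caused by such random contractions is known for autoregressive models (Gerencsér and Ottolini, 2022). The additional difficulty here is that the accepted angle depends on both the state and the Gaussian noise.

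Section 2 describes the sampler and states the theorems. Section 3 proves them, and Section 4 treats examples and limitations.

## 2. Convergence of Elliptical Slice Sampling

We write $\langle x,y\rangle=x^TC^{-1}y$ and $|x|=\langle x,x\rangle^{1/2}$. The symbol $\|\cdot\|$ denotes an arbitrary seminorm on $\mathbb R^d$, which may be chosen to suit $\varrho$. For a measure $\nu$ we put $\nu(f)=\int f\,\mathrm d\nu$ and $\|\nu\|_{\rm tv}=\sup_{|f|\le1}|\nu(f)|$. The norm of $L^q(\mu)$ is $\|\cdot\|_q$.

### 2.1 Transition Mechanism

Let $p(x,w,\theta)=\cos(\theta)x+\sin(\theta)w$. Angles are points of the circle, represented in $(-\pi,\pi]$. The *candidates* $\theta_1,\theta_2,\dots$ are generated recursively: $\theta_k$ is uniform on the arc containing $0$ that remains after $\theta_1,\dots,\theta_{k-1}$ are removed from the circle. A transition from $x$ has three steps.

1. Draw $W\sim\mu_0$, a uniform $U\in(0,1)$, and the sequence of candidates, independently.
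2. Let $N$ be the first $k$ with $\varrho(p(x,W,\theta_k))\ge U\varrho(x)$.
3. Put $\Theta=\theta_N$ and move to $p(x,W,\Theta)$.

This is Algorithm 1 of Natarovskii et al. (2021), with the candidates drawn in advance. If $N=\infty$ we put $\Theta=0$. That event has probability zero when $\varrho$ is lower semicontinuous.

The transition kernel $E$ is $\mu$-reversible and positive semi-definite. Hasenpflug et al. (2025) show this for lower semicontinuous $\varrho$, and Supplement A gives a proof for measurable $\varrho$.

We denote the chain by $(X_n)_{n\ge0}$ and the variables of its $i$th transition by $W_i,U_i,\theta_{i,k},N_i,\Theta_i$. Define
$$
a_n=\prod_{i=1}^n\cos\Theta_i,\qquad \Lambda_n=-\log|a_n|,\qquad
\Delta_n(x)=\tfrac12\|E^n(x,\cdot)-\mu\|_{\rm tv}.
$$
The distance $\Delta_n(x)$ lies in $[0,1]$ and is non-increasing in $n$.

### 2.2 Main Results

For $\tau\in(0,\pi/2]$ let
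$$
\mathcal A(x,\tau)=\frac1{2\tau}\int_{-\tau}^{\tau}\mathbb E\min\Big\{1,\frac{\varrho(p(x,W,\theta))}{\varrho(x)}\Big\}\,\mathrm d\theta .
$$
This is the probability that a uniform angle in $(-\tau,\tau)$ passes the test in step 2.

**Assumption 2.1.** We have $\mathbb E\|W\|^2\le\sigma^2$ for some $\sigma>0$, and the following hold.

1. For each $r$ there is $B(r)<\infty$ such that $\varrho(x)\le B(r)\varrho(y)$ whenever $\|x\|,\|y\|\le r$.
2. There are $\alpha\in(0,1]$, $\beta\in[0,2)$ and $R\ge1$ such that every $x$ with $\|x\|>R$ admits a $\tau\in[\alpha\|x\|^{-\beta/2},\pi/2]$ with $\mathcal A(x,\tau)\ge\alpha$.

We call $\sigma,\alpha,\beta,R$ and the function $B(\cdot)$ *the parameters*. The assumption of Natarovskii et al. implies Assumption 2.1 with $\beta=0$ (Proposition 4.1). Positive $\beta$ allows the acceptable angles to shrink in the tails.

The dimension enters our bounds through
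$$
D(x)=\max\{d^{1/4},|x|\}.
$$

**Theorem 2.2.** *Let Assumption 2.1 hold.*

*(i) There are $K<\infty$ and $\gamma\in(0,1)$, depending only on the parameters, such that*
$$
\Delta_n(x)\le K\,D(x)\,e^{\|x\|^\beta}\,\gamma^n\qquad\text{for all }n\in\mathbb N,\ x\in\mathbb R^d .
$$
*For $\beta=0$ the exponential factor is omitted.*

*(ii) There is a universal $c_0>0$ with the following property. For every $\varepsilon>0$ there is $D_0$, depending only on $\varepsilon$ and the parameters, such that*
$$
\Delta_n(x)\ge1-\varepsilon\qquad\text{whenever } D(x)\ge D_0\text{ and } n\le c_0\log D(x).
$$

**Remark 2.3.** For fixed $d$ and $C$, part (i) with $\beta=0$ contains the main theorem of Natarovskii et al. For $\beta=0$ the two parts show that the mixing time has order $\log D(x)$ whenever $D(x)$ is large. The dependence on both the dimension and the initial state is therefore sharp. In particular, a dimension-independent rate forces a prefactor that grows at least like a power of $d$.

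To locate the mixing time precisely we add a mild regularity condition.

**Assumption 2.4.** There is $M\ge1$ such that, for all $r\ge0$ and $\|x\|,\|y\|\le r$,
$$
|\log\varrho(x)-\log\varrho(y)|\le \exp\big(M(1+r)^M\big)\,\|x-y\|.
$$

The answer involves two quantities of the stationary chain:
$$
\lambda=\mathbb E_\mu\big[-\log|\cos\Theta_1|\big],\qquad v^2=\lim_{n\to\infty}\frac{\operatorname{Var}_\mu(\Lambda_n)}n .
$$

**Theorem 2.5.** *Consider a sequence of problems $(d,C,\varrho,\|\cdot\|)$ satisfying Assumptions 2.1 and 2.4 with the same parameters and the same $M$. Choose initial states $x$ such that $\|x\|$ stays bounded and $T=\log D(x)\to\infty$. Then $\lambda$ and $v$ stay bounded away from $0$ and $\infty$, and for every $s\in\mathbb R$,*
$$
\Delta_n(x)\to\frac1{\sqrt{2\pi}}\int_s^\infty e^{-u^2/2}\,\mathrm du
\qquad\text{for}\quad n=\Big\lfloor \frac T\lambda+s\,\frac{v\sqrt T}{\lambda^{3/2}}\Big\rfloor . \tag{1}
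$$

Thus the chain started at $0$ has cutoff at $(\log d)/(4\lambda)$, with a window of order $\sqrt{\log d}$. From a fixed point with $|x|$ of order $\sqrt d$ and bounded $\|x\|$, it takes asymptotically twice as long.

## 3. Detailed Analysis

We use three standard facts. First, the Cauchy–Schwarz inequality gives
$$
\|p(x,w,\theta)\|^2\le\|x\|^2+\|w\|^2 \tag{2}
$$
for every seminorm, including $|\cdot|$.

Second, conditioning $W$ on $\langle x,W\rangle$ and applying Jensen's inequality gives $\|x\|\le\sigma|x|$. Gaussian concentration for Lipschitz functions then yields a universal $c>0$ with
$$
\mathbb E\exp(c\|W\|^2/\sigma^2)\le2. \tag{3}
$$

Third, consider the Mehler operator $f\mapsto\mathbb Ef(p(\cdot,W,\theta))$. It is self-adjoint on $L^2(\mu_0)$ and has norm $|\cos\theta|$ on centered functions. For $1<q\le q'$ it is a contraction from $L^q(\mu_0)$ to $L^{q'}(\mu_0)$ if $(q'-1)\cos^2\theta\le q-1$ (Nelson, 1973).

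The letter $K$ denotes a constant that may change between lines. It depends only on the constants in the hypotheses of the statement being proved.

### 3.1 Strategy of Proof

Let $Q(x,\cdot)$ be the law of $p(x,W,\vartheta)$, where $\vartheta$ is independent of $W$ and uniform on $\{|\cos\theta|\le1/2\}$. Call a Borel set $S$ *central with constant $B$* if
$$
\sup_S\varrho\le B\inf_S\varrho\qquad\text{and}\qquad Q(x,S)\ge3/4\quad\text{for all }x\in S.
$$
Central sets will replace the small sets of the Harris theorem. Their advantage is that $B$ need not deteriorate with $d$.

**Proposition 3.1.** *Let $S$ be central with constant $B$. Suppose that $V\colon\mathbb R^d\to[1,\infty)$ satisfies*
$$
EV\le\delta V+L\mathbf 1_S \tag{4}
$$
*with $\delta\in(0,1)$ and $L<\infty$. Then there are $K$ and $\gamma\in(0,1)$, depending only on $\delta,L,B$, with the following properties.*

*(a) If $\nu$ is a measure of mass at most one with $\|\mathrm d\nu/\mathrm d\mu\|_2\le e^H$, where $H\ge1$, then*
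$$
\|\nu E^n-\nu(1)\mu\|_{\rm tv}\le K\sqrt H\,(1+\nu(V))\,\gamma^n .
$$

*(b) For every $x$ we have $\Delta_n(x)\le K\,V(x)\,(d+|x|^2)^{1/2}\gamma^n$.*

The point of (a) is that the bound is polynomial in $H$, whereas a spectral gap gives $e^H$. That hypercontractivity produces such a gain is classical; see Diaconis and Saloff-Coste (1996). We will need hypercontractivity only for a part of the kernel $E$, because (4) ensures that this part is used often.

We also record the usual consequences of (4):
$$
E^nV\le V+\frac L{1-\delta},\qquad\mu(V)\le\frac L{1-\delta}. \tag{5}
$$

### 3.2 Candidate Angles

**Lemma 3.2.**

*(a) For measurable $f\ge0$ we have $\mathbb E\sum_kf(\theta_k)\le2\int_{-\pi}^\pi f(\theta)|\theta|^{-1}\,\mathrm d\theta$.*

*(b) If $\mathcal A(x,\tau)\ge\alpha$, then $\mathbb P_x(|\sin\Theta_1|\ge\alpha\tau/20)\ge\alpha/2$.*

*Proof.* Let $u_1,u_2,\dots$ be independent and uniform on $(0,2\pi)$. By rejection sampling, the candidates can be realized as those $u_j$ that are a running minimum or a running maximum. Running minima have intensity
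$$
\sum_{j\ge1}\frac1{2\pi}\Big(1-\frac u{2\pi}\Big)^{j-1}=\frac1u,
$$
and running maxima have intensity $1/(2\pi-u)$. This gives (a).

The first $u_j$ within circular distance $\tau$ of $0$ is a candidate. Call it $\theta^*$. It is uniform on $(-\tau,\tau)$, so it passes the test with probability at least $\alpha$. In that case $|\Theta_1|\ge|\theta^*|$.

The event $|\theta^*|<\alpha\tau/4$ has probability $\alpha/4$. By (a), the probability that some candidate has $|\theta_k|>\pi-\alpha/8$ is at most $\alpha/4$. Hence $\alpha\tau/4\le|\Theta_1|\le\pi-\alpha/8$ with probability at least $\alpha/2$. On this event,
$$
|\sin\Theta_1|\ge\frac2\pi\min\Big\{\frac{\alpha\tau}4,\frac\alpha8\Big\}\ge\frac{\alpha\tau}{20}.\qquad\square
$$

The increments of $\Lambda_n$ satisfy
$$
0\le\Lambda_i-\Lambda_{i-1}\le\Lambda_i^*:=\sup_k\big(-\log|\cos\theta_{i,k}|\big). \tag{6}
$$
The $\Lambda_i^*$ are i.i.d. with a universal law. By part (a), this law has a finite fourth moment.

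### 3.3 Lyapunov Function

Put
$$
\psi(u)=\int_0^u(1+t)^{\beta/2-1}\,\mathrm dt,\qquad V(x)=\exp\psi(\|x\|^2).
$$
We have $V(x)\ge1+\|x\|^2$, with equality for $\beta=0$. For $\beta>0$ we have $V(x)\le\exp(2\|x\|^\beta/\beta)$, and for $\beta\ge1$ we have $V(x)\ge e^{2\|x\|-2}$.

**Lemma 3.3.** *Under Assumption 2.1 there are $\delta,L,r_0$, depending only on $\sigma,\alpha,\beta,R$, such that (4) holds with $S=\{\|x\|\le r_0\}$. This set is central with constant $B(r_0)$.*

*Proof.* Let $r=\|x\|>R$, $s=|\sin\Theta_1|$ and $W=W_1$. Concavity of $\psi$ and (2) give
$$
\frac{V(X_1)}{V(x)}\le\exp\big(\psi'(r^2)(\|X_1\|^2-r^2)\big)\le\exp\big(\psi'(r^2)\|W\|^2\big).
$$
By Lemma 3.2(b) and Markov's inequality, the event
$$
F=\{s\ge\alpha^2r^{-\beta/2}/20,\ \|W\|\le2\sigma/\sqrt\alpha\}
$$
has probability at least $\alpha/4$. Since $\beta<2$, the lower bound for $sr$ on $F$ tends to infinity with $r$. For large $r$ we therefore have, on $F$,
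$$
\|X_1\|^2-r^2\le-s^2r^2+2sr\|W\|+\|W\|^2\le-\frac{s^2r^2}2\le-\frac{\alpha^4r^{2-\beta}}{800}.
$$
Using $\psi'(r^2)\ge r^{\beta-2}/2$, we obtain
$$
\frac{EV(x)}{V(x)}\le\mathbb E\exp\big(\psi'(r^2)\|W\|^2\big)-\frac\alpha4\big(1-e^{-\alpha^4/1600}\big).
$$
By (3), the first term tends to $1$ as $r\to\infty$, at a speed determined by $\sigma$ and $\beta$. Thus $EV\le\delta V$ outside a ball of some radius $r_0\ge4\sigma$.

Inside this ball, $EV\le\mathbb E\exp\psi(r_0^2+\|W\|^2)\le L$, by (3) and $\psi(u)=o(u)$.

Finally, if $x\in S$, $|\cos\theta|\le1/2$ and $\|W\|\le2\sigma$, then $p(x,W,\theta)\in S$. Since $\mathbb P(\|W\|\le2\sigma)\ge3/4$, the set $S$ is central. $\square$

### 3.4 Central Set

In this subsection we assume the hypotheses of Proposition 3.1. As in Natarovskii et al. (2021), we bound $E$ from below by the contribution of the first candidate:
$$
E(x,\mathrm dy)\ge\frac13\min\Big\{1,\frac{\varrho(y)}{\varrho(x)}\Big\}Q(x,\mathrm dy)
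\ge\Gamma(x,\mathrm dy):=\frac{\mathbf 1_S(x)\mathbf 1_S(y)}{3B}\,Q(x,\mathrm dy). \tag{7}
$$

The next lemma follows a known route. The passage from a drift condition and a local Poincaré inequality to a spectral gap is that of Taghvaei and Mehta (2022) and Andrieu et al. (2022). The extension by zero appears in Rudolf and Sprungk (2018). Kim and Rao (2026) combine the two for pCN.

**Lemma 3.4.** *Put $g=(1-\delta)/(1+12BL)$ and $b=2BL/(1-\delta)$. Then $\mu_0(S)\ge1/2$ and $b^{-1}\le\varrho/Z\le b$ on $S$. Moreover, $\|Ef\|_2\le(1-g)\|f\|_2$ whenever $\mu(f)=0$.*

*Proof.* Let $\mathcal E(f)=\mu(f^2)-\mu(fEf)$. Integrate the inequality
$$
2f(x)f(y)\le f(x)^2\frac{V(y)}{V(x)}+f(y)^2\frac{V(x)}{V(y)}
$$
against $\mu(\mathrm dx)E(x,\mathrm dy)$. Reversibility and (4) give
$$
(1-\delta)\mu(f^2)\le\mathcal E(f)+L\mu(f^2\mathbf 1_S). \tag{8}
$$
Taking $f=1$ shows that $\mu(S)\ge(1-\delta)/L$.

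The operator $Q$ has norm at most $1/2$ on centered functions in $L^2(\mu_0)$. With $s=\mu_0(S)>0$, this gives
$$
\tfrac34s\le\mu_0(\mathbf 1_SQ\mathbf 1_S)\le s^2+\tfrac12s(1-s),
$$
so $s\ge1/2$. On $S$, the density $\varrho/Z$ is within a factor $B$ of $\mu(S)/\mu_0(S)$. This proves the bounds involving $b$.

Now shift $f\in L^2(\mu)$ by a constant so that $f_S=f\mathbf 1_S$ satisfies $\mu_0(f_S)=0$. Write $\mathcal E(f)=\frac12\iint(f(x)-f(y))^2\mu(\mathrm dx)E(x,\mathrm dy)$, restrict the integral to $S\times S$, and use (7). This yields
$$
\mathcal E(f)\ge\frac{\inf_S\varrho}{3Z}\Big(\mu_0\big(f_S^2\,Q\mathbf 1_S\big)-\mu_0(f_SQf_S)\Big)
\ge\frac{\inf_S\varrho}{12Z}\mu_0(f_S^2)\ge\frac{\mu(f_S^2)}{12B}.
$$
With (8) we get $\mathcal E(f)\ge g\operatorname{Var}_\mu(f)$. Positivity of $E$ turns this into the norm bound. $\square$

**Lemma 3.5.** *With $\eta=(\delta+8BL)/(1+8BL)<1$, we have*
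$$
\mathbb E_x|a_n|\le(E-\Gamma/2)^n1(x)\le\eta^nV(x).
$$

*Proof.* The transitions counted in (7) have $|\cos\Theta_1|\le1/2$. Hence $\mathbb E_x[|\cos\Theta_1|f(X_1)]\le(E-\Gamma/2)f(x)$ for $f\ge0$. Iteration gives the first inequality.

Let $A=8BL$. Since $\Gamma1\ge\mathbf 1_S/(4B)$ and $V\ge1$,
$$
(E-\Gamma/2)(V+A)\le\delta V+A\le\eta(V+A).
$$
Iterate, and use $1\le(V+A)/(1+A)\le V$. $\square$

*Proof of Proposition 3.1(a).* If a measure has $\mu$-density $f\ge0$, its image under $\Gamma$ has $\mu$-density
$$
\frac{\mathbf 1_S\,Q(\mathbf 1_Sf\varrho)}{3B\varrho}\le\mathbf 1_S\,Q(\mathbf 1_Sf).
$$
By Lemma 3.4 and Nelson's theorem, this map has norm at most $b^2$ from $L^q(\mu)$ to $L^{1+4(q-1)}(\mu)$. Also, both $\Gamma$ and $E-\Gamma$ are non-negative kernels dominated by $E$. Therefore neither increases any $L^q(\mu)$ norm of a non-negative density.

Put $q_j=1+4^j/H$ and $m=\lceil\log_4H\rceil$, so that $q_m\ge2$. Interpolation between $L^1$ and $L^2$ gives $\|\mathrm d\nu/\mathrm d\mu\|_{q_0}\le e^2$.

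Expand $E^n=(\Gamma+(E-\Gamma))^n$ into $2^n$ words. Write $\nu E^n=\nu_1+\nu_2$, where $\nu_1$ collects the words with at least $m$ letters $\Gamma$. In such a word, the first $m$ of these letters raise the exponent from $q_0$ to $q_m$. Such words exist only if $m\le n$, so
$$
\|\mathrm d\nu_1/\mathrm d\mu\|_2\le e^2(2b^2)^n .
$$
In the expansion of $(E-\Gamma/2)^n$, a word with $j$ letters $\Gamma$ has weight $2^{-j}$. Lemma 3.5 therefore gives
$$
\nu_2(1)\le2^m\eta^n\nu(V)\le2\sqrt H\,\eta^n\nu(V).
$$
Choose $\ell\in\mathbb N$ with $2b^2(1-g)^\ell\le\eta$. Run $\ell n$ further steps and apply Lemma 3.4 to $\nu_1$. This yields
$$
\|\nu E^{(\ell+1)n}-\nu(1)\mu\|_{\rm tv}\le\big(e^2+4\sqrt H\,\nu(V)\big)\eta^n .
$$
The distance is non-increasing in time, so (a) follows with $\gamma=\eta^{1/(\ell+1)}$. $\square$

*Proof of Proposition 3.1(b).* For $|a|\le1/2$, the $\mu_0$-density of $\mathcal N(ay,(1-a^2)C)$ at $z$ is
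$$
(1-a^2)^{-d/2}\exp\Big(\frac{|y|^2}2-\frac{|y-az|^2}{2(1-a^2)}\Big)\le e^{d+|y|^2}.
$$
Thus $\Gamma(y,\cdot)\le be^{d+|y|^2}\mu$. Decompose according to the first letter $\Gamma$:
$$
E^n=(E-\Gamma)^n+\sum_{i=0}^{n-1}(E-\Gamma)^i\,\Gamma\,E^{n-i-1}.
$$
Let $h=n^2(d+|x|^2)\gamma^{-n}$, with $\gamma\ge\eta$ from (a). Start at $x$ and discard the first term. In each remaining term, apply $\Gamma$ only at states $y$ with $|y|^2\le h$. This defines a measure $\nu\le E^n(x,\cdot)$ with $\nu\le nbe^{d+h}\mu$.

By (2), $\mathbb E_x|X_i|^2\le|x|^2+id$. Together with Lemma 3.5 this gives
$$
1-\nu(1)\le\eta^nV(x)+n(|x|^2+nd)/h\le2V(x)\gamma^n .
$$
Part (a) applies with $H\le Kh$, and $\nu(V)\le KV(x)$ by (5). Hence
$$
\Delta_{2n}(x)\le KV(x)(d+|x|^2)^{1/2}\,n\gamma^{n/2}\qquad(n\ge1).
$$
Enlarging $K$ and $\gamma<1$ proves (b). $\square$

### 3.5 Lower Bound

The next lemma shows that the chain cannot be mixed while $|a_n|$ is much larger than $1/D(x)$.

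**Lemma 3.6.** *Under Assumption 2.1 there is a function $\omega$, depending only on the parameters, with $\omega(t)\to0$ as $t\to\infty$, such that for all $n,t\ge1$,*
$$
\Delta_n(x)\ge\mathbb P_x\big(|a_n|D(x)>3nt\big)-\omega(t).
$$

*Proof.* Write $D=D(x)$. We construct a function $F\ge0$ with $\mu_0(F)\le2$, and a random variable $\Xi\ge0$ with $\mathbb E\Xi\le2n$, such that
$$
F(X_n)\ge|a_n|D-1-\Xi . \tag{9}
$$
If $|x|\ge d^{1/4}$, take $F(y)=|\langle x,y\rangle|/|x|$ and $\Xi=\sum_{i\le n}F(W_i)$. Then (9) holds because $X_n-a_nx$ is a linear combination of the $W_i$ with coefficients in $[-1,1]$.

If $|x|<d^{1/4}$, let $q(y)=(|y|^2-d)/\sqrt d$. Then
$$
q(X_i)=\cos^2(\Theta_i)\,q(X_{i-1})+\sin^2(\Theta_i)\,q(W_i)+\sin(2\Theta_i)\frac{\langle X_{i-1},W_i\rangle}{\sqrt d}.
$$
Consequently $a_n^2|q(x)|\le|q(X_n)|+\Xi^2$, where
$$
\Xi^2=\sum_{i\le n}\Big(|q(W_i)|+\frac{|\langle X_{i-1},W_i\rangle|}{\sqrt d}\Big).
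$$
The vector $W_i$ is independent of $X_{i-1}$, and $\mathbb E|X_{i-1}|^2\le nd$ by (2). Hence $\mathbb E\Xi^2\le n(\sqrt2+\sqrt n)\le4n^2$. Since $|q(x)|\ge D^2-1$, the choice $F=\sqrt{|q|}$ gives (9).

By (9) and Markov's inequality,
$$
\mathbb P_x(F(X_n)>t)\ge\mathbb P_x(|a_n|D>3nt)-2/t .
$$
On the other hand, Lemmas 3.3 and 3.4 give $\varrho/Z\le bB(r)$ on $\{\|y\|\le r\}$, because $0\in S$. With (5) we obtain
$$
\mu(F>t)\le\inf_{r>0}\Big(\frac K{1+r^2}+\frac{2bB(r)}t\Big).
$$
The right side tends to zero as $t\to\infty$. $\square$

### 3.6 Proof of Theorem 2.2

By Lemma 3.3, Proposition 3.1(b) applies. The bounds on $V$ and the inequality $\|x\|\le\sigma|x|$ show that
$$
V(x)(d+|x|^2)^{1/2}\le K\big(D(x)e^{\|x\|^\beta}\big)^q,
$$
with $q=4$ for $\beta=0$ and $q=\max\{2,2/\beta\}$ otherwise. Since $\Delta_n\le\Delta_n^{1/q}$, part (i) follows.

For (ii), take $c_0=1/(4\mathbb E\Lambda_1^*)$. By monotonicity it suffices to treat $n=\lfloor c_0\log D\rfloor$. By (6) and Chebyshev's inequality, $|a_n|\ge D^{-1/2}$ with probability $1-O(1/\log D)$. Now apply Lemma 3.6 with $t=D^{1/4}$. $\square$

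### 3.7 Proof of Theorem 2.5

Given the accepted angles, $X_n$ need not be Gaussian. The next lemma restores the Gaussian structure at the price of a factor $k^n$. Proposition 3.1(a) will remove that factor in a negligible number of steps.

**Lemma 3.7.** *For $n,k\in\mathbb N$ there is a probability measure $\kappa$ on $[-1,1]$ such that, for all measurable $f\ge0$,*
$$
\mathbb E_x\big[f(a_n,X_n);\,N_1,\dots,N_n\le k\big]\le k^n\iint f\big(a,\,ax+\sqrt{1-a^2}\,z\big)\,\mu_0(\mathrm dz)\,\kappa(\mathrm da).
$$

*Proof.* For each $j\in\{1,\dots,k\}^n$, run the recursion from $x$ with the angles $\theta_{i,j_i}$ and no acceptance test. These angles are independent of the $W_i$. Given the angles, the endpoint therefore has law $\mathcal N(ax,(1-a^2)C)$, where $a=\prod_i\cos\theta_{i,j_i}$. On the stated event, the chain coincides with one of these $k^n$ recursions. Sum over $j$, and let $\kappa$ be the average of the laws of $a$. $\square$

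A Gaussian integration gives, for $a^4\le1/2$,
$$
\Big\|\frac{\mathrm d\mathcal N(ax,(1-a^2)C)}{\mathrm d\mu_0}\Big\|_{L^2(\mu_0)}^2
=(1-a^4)^{-d/2}\exp\Big(\frac{a^2|x|^2}{1+a^2}\Big)\le e^{a^4d+a^2|x|^2}. \tag{10}
$$
The right side is at most $e^2$ when $|a|\le1/D(x)$. This explains the definition of $D(x)$.

**Lemma 3.8.** *Under Assumption 2.1, the limit $v^2$ exists and $K^{-1}\le\lambda,v\le K$. Under $\mathbb P_\mu$, the distribution function of $(\Lambda_n-n\lambda)/(v\sqrt n)$ differs from the standard normal one by $o(1)$ as $n\to\infty$, uniformly over all problems with the same parameters.*

*Proof.* We use the standard martingale approximation. By (6), the function $h(x)=\mathbb E_x\Lambda_1-\lambda$ is bounded by a universal constant. Lemma 3.4 and interpolation between $L^2$ and $L^\infty$ give $\|E^jh\|_4\le K(1-g)^{j/2}$. Hence $\phi=\sum_{j\ge0}E^jh$ satisfies $\|\phi\|_4\le K$ and $\phi-E\phi=h$. The variables
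$$
\chi_i=\Lambda_i-\Lambda_{i-1}-\lambda+\phi(X_i)-\phi(X_{i-1})
$$
are stationary martingale differences with $\mathbb E_\mu\chi_i^4\le K$. Their sum differs from $\Lambda_n-n\lambda$ by a term bounded in $L^2$. Thus $v^2=\mathbb E_\mu\chi_1^2\le K$. The bound $\lambda\le K$ follows from (6).

For the lower bounds, take $X\sim\mu_0$ and $Y=p(X,W,\vartheta)$, with $\vartheta$ as in the definition of $Q$. Let $\mathsf m$ be the law of $(X,Y,\vartheta)$ restricted to $\{X,Y\in S\}$. It has mass at least $3/8$ and is invariant under exchanging $X$ and $Y$.

By considering the first candidate and using Lemma 3.4, we see that the stationary law of $(X_0,X_1,\Theta_1)$ dominates $\mathsf m/(3b)$. Hence $\lambda\ge(\log2)/(8b)$. The difference $\phi(Y)-\phi(X)$ changes sign under the exchange, so
$$
v^2\ge\frac1{3b}\int\big(-\log|\cos\vartheta|-\lambda\big)^2\,\mathrm d\mathsf m .
$$
The variable $-\log|\cos\vartheta|$ has a fixed atomless law. Thus there is a universal $c>0$ such that every interval of length $2c$ has probability at most $1/8$ under this law. It follows that $v^2\ge c^2/(12b)$.

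Finally, let $w(x)=\mathbb E_x\chi_1^2$, so that $\|w\|_2\le K$. The inequality of Heyde and Brown (1970) bounds the Kolmogorov distance between $\sum_{i\le n}\chi_i/(v\sqrt n)$ and $\mathcal N(0,1)$ by a universal multiple of
$$
\left(\frac{n\,\mathbb E_\mu\chi_1^4+\operatorname{Var}_\mu\big(\sum_{i<n}w(X_i)\big)}{v^4n^2}\right)^{1/5}.
$$
By Lemma 3.4 the variance is at most $2n\|w\|_2^2/g$. The distance is therefore at most $Kn^{-1/5}$. $\square$

*Proof of Theorem 2.5.* Let $n$ be as in (1). By Lemma 3.8 it has order $T$. Put
$$
m=\lceil T^{1/4}\rceil,\qquad k=\lceil T^2\rceil,\qquad r=\log T .
$$
We write *whp* for "with probability tending to one".

*Step 1: localization.* Assumption 2.1 remains true when $\beta$ is increased, so we may assume $\beta\ge1$. By (5) and $V(y)\ge e^{2\|y\|-2}$, we have $\mathbb P_x(\|X_i\|>r)=O(T^{-2})$. With (3), it follows that whp $\|X_i\|,\|W_i\|\le r$ for all $i\le n$.

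On $\{\|y\|\le3r\}$, let $\mathrm{Lip}$ be the Lipschitz constant of $\log\varrho$ from Assumption 2.4. On this set, $\mathrm{Lip}$, $V$ and $|\log(\varrho/Z)|$ are all at most $\exp((\log T)^{O(1)})=e^{o(m)}$. For the last quantity we use $b^{-1}\le\varrho(0)/Z\le b$.

By Lemma 3.2(a), the expected number of candidates with $|\theta|\ge e^{-m}$ in one transition is $O(m)$. Whp there are fewer than $k$ of them in each of the first $n$ transitions. On the localization event, a candidate with $|\theta|<e^{-m}$ changes $\log\varrho$ by at most $2r\,\mathrm{Lip}\,e^{-m}$. Whp this is smaller than $-\log U_i$ for all $i\le n$. Hence whp $N_1,\dots,N_n\le k$.

*Step 2: reduction to $\Lambda_n$.* Suppose that $\nu$ has mass at most one, is supported in $\{\|y\|\le2r\}$, and satisfies $\|\mathrm d\nu/\mathrm d\mu_0\|_{L^2(\mu_0)}\le ek^n$. By Step 1, Proposition 3.1(a) applies with $H$ and $\nu(V)$ both at most $e^{o(m)}$. Thus
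$$
\|\nu E^m-\nu(1)\mu\|_{\rm tv}\to0 . \tag{11}
$$
Take for $\nu$ the law of $X_{n-m}$ restricted to the event
$$
\{\Lambda_{n-m}\ge T,\ \|X_{n-m}\|\le r,\ N_1,\dots,N_{n-m}\le k\}.
$$
It satisfies the required norm bound by Lemma 3.7, (10) and Minkowski's inequality. Hence $\Delta_n(x)\le1-\nu(1)+o(1)$. Combining this with Lemma 3.6 for $t=T$ gives
$$
\mathbb P_x\big(\Lambda_n<T-\log(3nT)\big)-o(1)\le\Delta_n(x)\le\mathbb P_x(\Lambda_{n-m}<T)+o(1). \tag{12}
$$

*Step 3: the angles become stationary early.* By Lemma 3.5, whp $|a_m|\le\eta^{m/2}$. Define
$$
X_m'=\frac{X_m-a_mx}{\sqrt{1-a_m^2}},
$$
with $X'_m=0$ if $|a_m|=1$. Then whp $\|X_m'-X_m\|\le\eta^{m/3}$.

By Lemma 3.7, the law of $X'_m$ restricted to $\{|a_m|<1,\ \|X_m'\|\le2r,\ N_1,\dots,N_m\le k\}$ is at most $k^m\mu_0$. This event holds whp. Continue $X'$ as an elliptical slice sampler, using the same $W_i$, $U_i$ and candidates as $X$. By (11), the law of $X'_{2m}$ is within $o(1)$ of $\mu$ in total variation.

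As long as the two chains accept the same angles, their difference is multiplied by a cosine at each step, so its seminorm does not increase. Under the norm bounds above, their log-likelihood ratios for any given candidate then differ by at most $2\,\mathrm{Lip}\,\eta^{m/3}$.

The variable $-\log U_i$ has density at most one and is independent of these ratios. Thus the probability that a first disagreement occurs in transition $i$, among the first $k$ tests and with the norm bounds in force, is at most $2k\,\mathrm{Lip}\,\eta^{m/3}$. The sum over $i\le n$ tends to zero. By Step 1, whp the two chains accept the same angles at all times in $(m,n]$.

Consequently the law of $\Lambda_n-\Lambda_{2m}$ under $\mathbb P_x$ is within $o(1)$ of the law of $\Lambda_{n-2m}$ under $\mathbb P_\mu$. Moreover, $\mathbb E_x\Lambda_{2m}=O(m)=o(\sqrt T)$ by (6). Lemma 3.8 now shows that $(\Lambda_n-n\lambda)/(v\sqrt n)$ is asymptotically standard normal under $\mathbb P_x$. The same holds with $n-m$ in place of $n$.

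Since $(T-n\lambda)/(v\sqrt n)\to-s$, both sides of (12) converge to the limit in (1). $\square$

## 4. Illustrative Examples

In this section we write $\Phi=-\log\varrho$.

### 4.1 The Level Set Condition

We first check that Assumption 2.1 is weaker than the assumption of Natarovskii et al. (2021).

**Proposition 4.1.** *Let $\|\cdot\|$ be the Euclidean norm and let $\Phi$ be bounded on bounded sets. Suppose that, for some $\alpha_0\in(0,1]$ and $R_0$, we have $\varrho(y)\ge\varrho(x)$ whenever $\|x\|>R_0$ and $\|y\|\le\alpha_0\|x\|$. Then Assumption 2.1 holds with*
$$
\sigma^2=\operatorname{tr}C,\qquad\beta=0,\qquad\alpha=\alpha_0/5,\qquad R=\max\{1,R_0,4\sigma/\alpha_0\}.
$$

*Proof.* Let $\|x\|>R$ and $\tau=\pi/2$. A uniform angle in $(-\tau,\tau)$ has $\cos\theta\le\alpha_0/2$ with probability at least $\alpha_0/\pi$. If also $\|W\|\le2\sigma$, then $\|p(x,W,\theta)\|\le\alpha_0\|x\|$. Hence $\mathcal A(x,\tau)\ge3\alpha_0/(4\pi)\ge\alpha_0/5$. $\square$

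### 4.2 Gaussian and Logistic Regression

**Proposition 4.2.** *Let $\Phi\ge0$ be convex and bounded on each set $\{\|y\|\le r\}$. Put $\bar\Phi=\sup_{\|y\|\le4\sigma}\Phi(y)$. Then Assumption 2.1 holds with $\beta=0$, $R=1$ and $\alpha=e^{-\bar\Phi}/4$.*

*Proof.* For $\pi/3\le|\theta|\le\pi/2$ we have $|\cot(\theta/2)|<2$ and
$$
p(x,w,\theta)=\cos(\theta)\,x+(1-\cos\theta)\cot(\theta/2)\,w .
$$
If $\|w\|\le2\sigma$, convexity gives $\Phi(p(x,w,\theta))\le\Phi(x)+\bar\Phi$. Therefore $\mathcal A(x,\pi/2)\ge\frac13\cdot\frac34e^{-\bar\Phi}$. $\square$

For data $(\xi_i,y_i)$, this applies to
$$
\Phi(x)=\sum_i\log\big(1+e^{-y_i\xi_i^Tx}\big)\qquad\text{and}\qquad\Phi(x)=\tfrac12\sum_i(y_i-\xi_i^Tx)^2 .
$$
Take $\|x\|=\max_i|\xi_i^Tx|$ and $\sigma^2\ge\sum_i\xi_i^TC\xi_i$. Assumption 2.4 holds as well. All constants depend only on $\sigma$, the responses and their number. Both theorems thus apply uniformly in $d$, with no modification of the prior.

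### 4.3 Multi-modal and Unbounded Likelihoods

**Proposition 4.3.** *Suppose that, for some $\beta\in[1,2)$ and $M_0$,*
$$
|\Phi(x)-\Phi(y)|\le M_0(1+\|x\|+\|y\|)^{\beta-1}\|x-y\|\qquad\text{for all }x,y.
$$
*Then Assumptions 2.1 and 2.4 hold with this $\beta$, and with constants depending only on $\sigma,\beta,M_0$.*

*Proof.* Only the tail condition needs an argument. For $\|x\|>1$ take $\tau=\|x\|^{-\beta/2}$. If $|\theta|\le\tau$ and $\|w\|\le2\sigma$, then
$$
\|p(x,w,\theta)-x\|\le\tau^2\|x\|/2+2\sigma\tau\le(1+2\sigma)\|x\|^{1-\beta}.
$$
Thus $\Phi$ changes by at most $K$, and $\mathcal A(x,\tau)\ge\frac34e^{-K}$. $\square$

In particular, every globally Lipschitz log-likelihood is covered, whatever its number of modes.

### 4.4 Volcano Density

The experiment of Natarovskii et al. (2021) uses $C=I$, $\varrho(x)=e^{|x|}$ and the initial state $0$. Proposition 4.3 gives geometric ergodicity in each dimension, but with $\sigma^2=d$. A Lyapunov function adapted to the sphere of radius $\sqrt d$ removes this dependence.

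**Proposition 4.4.** *For the volcano density there are universal $K$ and $\gamma<1$ such that*
$$
\Delta_n(x)\le K\,d^{1/4}\,e^{(|x|-\sqrt d)_+}\,\gamma^n\qquad\text{for all }n,d,x .
$$
*Moreover, (1) holds for $x=0$ as $d\to\infty$, with $T=\frac14\log d$ and with $\lambda$ and $v^2$ replaced by $\log2$ and $\pi^2/12$.*

The proof is in Supplement B. The cutoff time $\frac14\log_2d$ is unbounded, but it is only about $2.5$ at $d=1000$, the largest dimension in that experiment.

### 4.5 Limitations of the Result

Both examples below have $d=1$, $C=1$ and $\|x\|=|x|$.

*The range $\beta<2$ is optimal.* Let $\varrho(x)=e^{x^2/2-|x|}$, so that $\mu$ is the Laplace distribution. For large $|x|$, a move with $|\theta|\le1/|x|$ and $|W|\le2$ changes $\Phi$ by $O(1)$. So the conditions of Assumption 2.1 hold with $\beta=2$.

For $f_t(x)=(x^2-t^2)_+$, reversibility and (2) give
$$
\mathcal E(f_t)=\mathbb E_\mu\big(f_t(X_1)-f_t(X_0)\big)_+^2\le\mathbb E_\mu\big[W_1^4;\,|X_0|+|W_1|>t\big]\le Ke^{-t}.
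$$
On the other hand, $\operatorname{Var}_\mu(f_t)\ge8t^2e^{-t}(1-e^{-t})$. Hence there is no spectral gap. A reversible chain without a spectral gap is not geometrically ergodic (Roberts and Rosenthal, 1997).

*The power $\|x\|^\beta$ is optimal.* Let $\varrho(x)=e^{|x|^\beta}$ with $0<\beta<2$. For large $|x|$, a move with $|\theta|\le|x|^{-\beta/2}$ and $|W|\le2$ changes $\Phi$ by $O(1)$, so Assumption 2.1 holds. The acceptance rule forces $|X_n|^\beta\ge|x|^\beta+\sum_{i\le n}\log U_i$. Thus $\Delta_n(x)\to1$ as $|x|\to\infty$ with $n\le|x|^\beta/2$.

## 5. Conclusion

For fixed parameters, elliptical slice sampling converges in total variation at a dimension-independent rate, after an unavoidable burn-in of order at least $\log d$. For locally Lipschitz log-likelihoods and initial states of bounded seminorm, the burn-in ends abruptly when the product of the accepted cosines reaches $1/D(x)$.

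Our constants are not optimized and can be large for informative likelihoods. Some dependence on the parameters is necessary: Marco and Tokdar (2026) show that a variance mismatch in every coordinate can force at least order $\sqrt d/(\log d)^2$ steps. We leave open whether cutoff holds without Assumption 2.4.

# Supplementary Material

## A. Reversibility and Positivity

Let $f_1,f_2$ be bounded and measurable. The quantity $Z\mu(f_1Ef_2)$ is the integral, against $\mathrm dt\,\mu_0(\mathrm dx)\mu_0(\mathrm dw)$ over $t>0$, of
$$
\mathbf 1\{\varrho(x)\ge t\}\,f_1(x)\,\mathbb Ef_2(p(x,w,\Theta)),
$$
where $\Theta$ is selected with threshold $t$. The map $(x,w)\mapsto(p(x,w,u),p(x,w,u+\pi/2))$ preserves $\mu_0\otimes\mu_0$ and shifts the parameter of the ellipse by $u$. Average over $u$, and regard $f_1,f_2$ as functions of that parameter. It then suffices to show that, for each Borel subset $A$ of the circle, the form
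$$
\int_Af_1(u)\,\mathbb Ef_2(u+\Theta)\,\mathrm du
$$
is symmetric and positive semi-definite. Here the procedure shrinks towards $u$ and stops on hitting $A$.

Take independent uniform points $u_1,u_2,\dots$ on the circle. The point $u_j$ is a candidate exactly when it lies in the same arc $I$ as $u$ after $u_1,\dots,u_{j-1}$ are removed. All starting points in $I$ have the same earlier candidates. The event that $u_j$ is accepted therefore contributes
$$
\frac1{2\pi}\,\mathbb E\sum_I\Big(\int_{I\cap A}f_1\Big)\Big(\int_{I\cap A}f_2\Big),
$$
where the sum runs over the arcs whose earlier candidates all miss $A$. Non-termination contributes $\int_Af_1(u)f_2(u)\,\mathbb P_u(N=\infty)\,\mathrm du$. Each of these forms is symmetric and positive semi-definite, and so is their sum. $\square$

## B. Proof of Proposition 4.4

Put $z(y)=|y|-\sqrt d$ and
$$
V(y)=e^{z(y)}-z(y)\ge1,\qquad S=\{|z(y)|\le z_0\},
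$$
where $z_0\ge6$ is a large universal constant. We verify the hypotheses of Proposition 3.1. For a given $x$, abbreviate $r=|x|$, $z=z(x)$ and $p=p(x,W,\theta)$.

**Central set.** For fixed $\theta$, the norm $|p|$ is a 1-Lipschitz function of $W$, so its variance is at most one. Its second moment is $\bar r^2=r^2\cos^2\theta+d\sin^2\theta$. Hence $\mathbb E(|p|-\bar r)^2\le2$. Also $|\bar r-\sqrt d|\le|z\cos\theta|$. It follows that
$$
\mathbb P\big(|z(p)|\le|z|/2+3\big)\ge3/4\qquad\text{if }|\cos\theta|\le1/2 . \tag{13}
$$
Thus $S$ is central with constant $e^{2z_0}$.

**Lyapunov function.** Let $G=\langle x,W\rangle/r$, with $G=0$ if $x=0$, and let $\zeta=|z(W)|+|G|$. The variable $\zeta$ is sub-Gaussian, uniformly in $d$ and $x$. The acceptance rule and the inequality $|p|^2\le\max\{r,|W|\}^2+r|G|$ give
$$
z+\log U\le z(X_1)\le z_++\zeta . \tag{14}
$$
In particular, $EV$ is bounded on $S$ by a constant depending only on $z_0$.

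Suppose $z<-z_0$. By (13), with probability at least $1/4$ the first candidate has $z(p)\ge z/2-3\ge z$, and it is then accepted. With (14) this gives $EV(x)\le\frac78|z|+K\le\frac{15}{16}V(x)$, provided $z_0$ is large.

Suppose $z>z_0$, and write $s=|\sin\theta|$. We have
$$
|p|^2-r^2=-s^2(r^2-|W|^2)+rG\sin2\theta .
$$
On $\{\zeta\le z/2\}$ the ratio $(r^2-|W|^2)/r$ lies in $[z/2,3z]$, so
$$
-3zs^2-2\zeta s\le\frac{|p|^2-r^2}r\le-\frac{zs^2}2+2\zeta s . \tag{15}
$$
Choose a universal $K_1$ with $\mathbb P(\zeta\le K_1)\ge1/2$. For $z_0$ large, the left inequality gives $|p|\ge r-4$ whenever $\zeta\le K_1$ and $|\theta|\le z^{-1/2}$. Hence $\mathcal A(x,z^{-1/2})\ge\alpha:=e^{-4}/2$.

By Lemma 3.2(b) there is a universal $K_2$ such that, with probability at least $\alpha/4$, both $|\sin\Theta_1|\ge\alpha z^{-1/2}/20$ and $\zeta\le K_2$. We always have $|p|-r\le(|p|^2-r^2)/(2r)$. So on this event, for $z_0$ large, the right inequality in (15) gives $z(X_1)-z\le-\alpha^2/3200$.

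In all cases $z(X_1)-z\le2\zeta^2/z$. This follows from (15) if $\zeta\le z/2$, and from (14) otherwise. Therefore
$$
\mathbb Ee^{z(X_1)-z}\le\mathbb Ee^{2\zeta^2/z}-\frac\alpha4\big(1-e^{-\alpha^2/3200}\big)\le1-c
$$
for a universal $c>0$, again for $z_0$ large. We also have $\mathbb Ez(X_1)\ge z-1\ge0$, and $V(x)/e^z\to1$ as $z\to\infty$. This proves (4) with universal constants.

Since $V(x)(d+|x|^2)^{1/2}\le Kd\,e^{2z_+}$, the first claim follows from Proposition 3.1(b) by taking fourth roots.

**Cutoff.** Let $n$ be as in the statement and $m=\lceil T^{1/4}\rceil$. Starting from $Y_0=0$, define
$$
Y_i=p(Y_{i-1},W_i,\theta_{i,1}),\qquad \bar a_i=\prod_{j\le i}\cos\theta_{j,1},\qquad J=\min\{i:\sqrt d\,\bar a_i^2<4T^5\}.
$$
Given the angles, $Y_i\sim\mathcal N(0,(1-\bar a_i^2)I)$. By Gaussian concentration and a union bound, whp
$$
\Big||Y_i|-\sqrt{(1-\bar a_i^2)d}\Big|\le\log T\quad\text{and}\quad\sin^2\theta_{i,1}\ge T^{-4} \tag{16}
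$$
for all $1\le i\le n$. On this event, for $1\le i\le\min\{J,n\}$,
$$
|Y_i|-|Y_{i-1}|\ge\tfrac12\sqrt d\,\bar a_{i-1}^2\sin^2\theta_{i,1}-2\log T\ge2T-2\log T>0 .
$$
So every first candidate is accepted, and $X_i=Y_i$ up to time $\min\{J,n\}$.

If in addition $J>n$, then $z(X_n)\le-T$. By (5), $\mu(z\le-T)\le\mu(V)/T\to0$. Hence $\Delta_n(0)\ge\mathbb P(J>n)-o(1)$.

For $i\le n-m$, let $\nu_i$ be the law of $X_i$ restricted to the event that $J=i$ and (16) holds up to time $i$. This event depends only on the first $i$ transitions. The measure $\nu_i$ is supported in $\{-5T^5\le z\le\log T\}$, where $V=O(T^5)$ and $Z/\varrho\le be^{5T^5}$. It is dominated by a mixture of laws $\mathcal N(0,(1-a^2)I)$ with $a^4d\le16T^{10}$.

By (10), Proposition 3.1(a) applies to $\nu_i$ with $H=O(T^{10})$. Summing over $i$ gives
$$
\Delta_n(0)\le\mathbb P(J>n-m)+o(1)+O(T^{11}\gamma^m).
$$

Finally, $J>n$ means that $-\log|\bar a_n|\le T-\frac12\log(4T^5)$. The variables $-\log|\cos\theta_{i,1}|$ are i.i.d. with mean $\log2$ and variance $\pi^2/12$. By the central limit theorem, both bounds on $\Delta_n(0)$ converge to the limit in (1). $\square$
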